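# A Short Analysis of Oblivious Randomized Direct Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oblivious randomized direct search (ORDS) minimizes a black-box function on $\mathbb R^N$ without step-size control. It tries a step in a uniformly random direction, with a log-uniformly distributed length, and keeps the step unless it is a worsening. Jägersküpper analyzed ORDS for the squared distance from a point of $[0,1]^N$, with a start in this cube and a range of step lengths determined by $N$ and the target accuracy $\varepsilon$. He proved linear convergence down to an error of about $\varepsilon$, and an expected runtime of $O(N\ln^2(N/\varepsilon))$. We give a short, self-contained proof of this theorem, with better constants. The idea is to average over the length first. The density of the length then cancels a factor in the decrease of the squared distance, and what remains is the area of a triangle. All we need to know about the direction is its symmetry and its second moment.

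## 1 Introduction

We consider the minimization of a function $f\colon\mathbb R^N\to\mathbb R$ that can be accessed only through evaluations, and we ask how the number of evaluations depends on the dimension $N$ and the accuracy $\varepsilon$. The objective throughout is
$$\mathrm{SPHERE}_{\mathbf x^*}(\mathbf x):=|\mathbf x-\mathbf x^*|^2$$
for an unknown point $\mathbf x^*$. The *approximation error* of $\mathbf x$ is the Euclidean distance $|\mathbf x-\mathbf x^*|$.

The method $\mathrm{ORDS}_{[a,b]}$ of Jägersküpper [1] has two parameters $0<a<b$. Put $L:=\ln(b/a)$. Starting from a point $\mathbf x^{[0]}$, the method does the following for $i=1,2,\dots$, with all random choices independent:

1. Draw a direction $\mathbf u$ uniformly from the unit sphere.
2. Draw a length $\ell\in[a,b]$ with density $1/(\ell L)$.
3. Let $\mathbf y:=\mathbf x^{[i-1]}+\ell\mathbf u$. If $f(\mathbf y)\le f(\mathbf x^{[i-1]})$, set $\mathbf x^{[i]}:=\mathbf y$. Otherwise set $\mathbf x^{[i]}:=\mathbf x^{[i-1]}$.

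Write $d^{[i]}:=|\mathbf x^{[i]}-\mathbf x^*|$. By Instruction 3, this error never increases. The *expected rate* of step $i$ is the conditional expectation of $d^{[i]}/d^{[i-1]}$, given the search so far.

The main result of [1], Theorem 7 there, concerns $N\ge4$, points $\mathbf x^*,\mathbf x^{[0]}\in[0,1]^N$, and the parameters
$$a:=\frac{0.1\,\varepsilon}{\sqrt{N+1}},\qquad b:=2\sqrt{N+1},\qquad\text{so that}\quad L=\ln\frac{20(N+1)}{\varepsilon}.\tag{1}$$
It makes two assertions. First, the expected rate is smaller than $1-0.09/((N+1)L)$ as long as the error is at least $\varepsilon':=\varepsilon+a$. Second, from a uniformly random start in the cube, an $\varepsilon'$-approximation is found after $O(N\ln^2(N/\varepsilon))$ steps in expectation.

Most of the work in [1] goes into estimating the progress made by a step of one fixed length. This suggests the following

**Question:** Can ORDS be analyzed without estimating the progress at any fixed step length?

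Section 3 shows that it can, because the progress along a fixed *direction* can be computed exactly in one line. In the same setting, and in fact for all $N\ge1$, we obtain an expected rate of at most $1-0.43/(NL)$ while the error is at least $\varepsilon$. The expected runtime is below $2.33\,NL^2$ from every start in the cube.

## 2 Related Work

Step lengths with density proportional to $1/\ell$ were proposed by Rowe and Hidovic [2], who analyzed them in one dimension. Dietzfelbinger, Rowe, Wegener and Woelfel [3] proved tight bounds for a discrete counterpart.

The $N$-dimensional analysis in [1] fixes $\ell$ and compares the gain in distance with the signed distance of the sample from a hyperplane. It computes a truncated moment of the latter from the explicit density of a coordinate on the sphere, and it estimates a quotient of gamma functions. The resulting bound is integrated over a suitably chosen window of lengths. A variant of Wald's equation then bounds the time needed to halve the error, and the halving phases are added up. The proof below uses none of these steps.

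Later analyses of related methods cover larger classes of functions, and they also start from a fixed step size. Golovin et al. [4] try all radii of a geometric grid in each iteration. For smooth, strongly convex functions they obtain a bound with a similar squared logarithm, by estimating the probability that a sample at a suitable radius hits a certain ball. Bergou, Gorbunov and Richtárik [5] and He [6, Lemma 1] bound the progress at a given step size by means of smoothness. For ORDS, that route would still call for a lower bound on the mean absolute value of a random projection, followed by an integration over the useful lengths.

Closest in spirit to our argument is the analysis of line search along random directions by Stich, Müller and Gärtner [7, 8]; see also [9]. They track the function value and use the second moment of the direction [7, Lemma 3.3], as we do. They assume an exact or approximate line-search oracle. Our contribution is identity (2) below, which shows that on SPHERE a single log-uniform sample can take the place of that oracle.

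The passage from the rate to the runtime is not new. It is the multiplicative drift argument of Doerr, Johannsen and Winzen [10], in the form based on Markov's inequality that is due to Doerr and Goldberg [11]. We include its few lines.

## 3 ORDS and its Analysis

Consider one step of $\mathrm{ORDS}_{[a,b]}$ from a point $\mathbf x$ whose error $d$ satisfies $10a\sqrt N\le d\le b/2$. Let $d'$ be the error after the step. Write $z_+:=\max\{z,0\}$, and put
$$c:=2\,\langle\mathbf u,\mathbf x^*-\mathbf x\rangle .$$
Since $|\mathbf x+\ell\mathbf u-\mathbf x^*|^2=d^2-\ell(c-\ell)$ and worsenings are rejected, we have $d^2-d'^2=\ell\,(c-\ell)_+$.

We first average over the length. The factor $\ell$ cancels against the density, and $c\le2d\le b$, so
$$\mathbb E\big[d^2-d'^2\;\big|\;\mathbf u\big]=\frac1L\int_a^b(c-\ell)_+\,\mathrm d\ell=\frac{(c-a)_+^2}{2L}.\tag{2}$$

Next we average over the direction. In any orthonormal basis, the $N$ squared coordinates of $\mathbf u$ are identically distributed and sum to $1$. Hence $\mathbb E[c^2]=4d^2/N$. As $c$ and $-c$ have the same distribution, $\mathbb E[c_+^2]=2d^2/N$. Now $c_+\le(c-a)_++a$, so the triangle inequality for the root mean square gives
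$$\sqrt{\mathbb E\big[(c-a)_+^2\big]}\;\ge\;\sqrt{\mathbb E\big[c_+^2\big]}-a\;\ge\;(\sqrt2-0.1)\,\frac d{\sqrt N}.$$
Inserting this into (2) and using $(\sqrt2-0.1)^2/2>0.86$, we get
$$\mathbb E\big[d'^2\big]\le\Big(1-\frac{0.86}{NL}\Big)\,d^2.\tag{3}$$
Finally, $\mathbb E[d']\le\sqrt{\mathbb E[d'^2]}$, and $\sqrt{1-z}\le1-z/2$ for $z\le1$. This proves the one-step bound.

**Lemma 1.** *If $\mathrm{ORDS}_{[a,b]}$ minimizes $\mathrm{SPHERE}_{\mathbf x^*}$ in $\mathbb R^N$ and the current error $d$ satisfies $10a\sqrt N\le d\le b/2$, then the expected error after the next step is at most $(1-q)\,d$, where $q:=0.43/(NL)$.*

The main result follows by iterating this bound.

**Theorem 2.** *Let $N\ge1$ and $\mathbf x^*,\mathbf x^{[0]}\in[0,1]^N$. Let $a,b,L$ be given by (1), for any $\varepsilon>0$ with $a<b$. When $\mathrm{ORDS}_{[a,b]}$ minimizes $\mathrm{SPHERE}_{\mathbf x^*}$, the following hold.*

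*(i) Every step that starts at an error of at least $\varepsilon$ has expected rate at most*
$$1-\frac{0.43}{NL}\;<\;1-\frac{0.09}{(N+1)\ln(20(N+1)/\varepsilon)}.$$

*(ii) The number of steps $T:=\min\{i\ge0: d^{[i]}<\varepsilon\}$ satisfies $\mathbb E[T]<2.33\,NL^2$. For $N\ge4$ we have $\mathbb E[T]=O(N\ln^2(N/\varepsilon))$, with an absolute constant.*

*Proof.* We always have $d^{[i]}\le d^{[0]}\le\sqrt N<b/2$. Moreover, $10a\sqrt N<\varepsilon$. So Lemma 1 applies whenever the error is at least $\varepsilon$, which gives (i).

For (ii) we may assume $\varepsilon\le\sqrt N$, since otherwise $T=0$. Then $L\ge\ln(\sqrt N/\varepsilon)+2\ge2$, and in particular $q<1$. Let $Z_i:=d^{[i]}\cdot\mathbb 1_{\{T>i\}}$. Since $Z_i\le d^{[i]}\cdot\mathbb 1_{\{T>i-1\}}$, part (i) yields $\mathbb E[Z_i]\le(1-q)\,\mathbb E[Z_{i-1}]$. Therefore
$$\varepsilon\cdot\mathrm P\{T>i\}\le\mathbb E[Z_i]\le\sqrt N\,(1-q)^i .$$
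For $k:=\lceil\ln(\sqrt N/\varepsilon)/q\rceil$ and all $j\ge0$, this implies $\mathrm P\{T>k+j\}\le(1-q)^j$. Hence
$$\mathbb E[T]=\sum_{i\ge0}\mathrm P\{T>i\}\le k+\frac1q\le\frac{\ln(\sqrt N/\varepsilon)+2}{q}\le\frac Lq<2.33\,NL^2 .$$
If $N\ge4$, then $N/\varepsilon\ge2$, and so $L\le\ln(25N/\varepsilon)\le6\ln(N/\varepsilon)$. $\square$

Since $\varepsilon<\varepsilon'$, and since a bound that holds for every start in the cube also holds for a uniformly random start, Theorem 2 contains both assertions of [1, Theorem 7].

## 4 Discussion and Conclusion

Identity (2) also measures the price of obliviousness. An exact line search along $\mathbf u$ decreases the squared error by $c^2/4$, which has expectation $d^2/N$. Under the assumptions of Lemma 1, inequality (3) and the bound $(c-a)_+\le c_+$ in (2) give
$$\frac{0.86}{L}\cdot\frac{d^2}N\;\le\;\mathbb E\big[d^2-d'^2\big]\;\le\;\frac1L\cdot\frac{d^2}N .$$
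Thus on SPHERE, one evaluation of ORDS achieves between $0.86/L$ and $1/L$ times the expected decrease of an exact line search. In particular, the constant $0.86$ in (3) cannot be raised above $1$.

The proof uses only two properties of the random unit vector $\mathbf u$: it is distributed like $-\mathbf u$, and $\mathbb E[\langle\mathbf u,\mathbf v\rangle^2]=|\mathbf v|^2/N$ for all $\mathbf v$. Both hold when $\mathbf u$ is uniform on the $2N$ signed coordinate vectors, so Theorem 2 holds unchanged for that variant. The corresponding observation for line search was made in [7, Section 2.1].

In [1] the density $1/(\ell L)$ was chosen for its scale invariance. The same choice makes the analysis short, provided that the length is integrated out before the direction.
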